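# Rigidity of the Optimal Temperature in Ensembles of Random Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority vote of random perceptrons, weighted by the Gibbs measure of their loss, can classify accurately without training. On isotropic Gaussian data its best inverse temperature appears to depend neither on the teacher nor on the number $n$ of voters, and experiments have suggested that this is universal. We ask which data distributions really possess such a constant. For the population loss, a fixed dimension $d\ge4$ and smooth positive densities of directions, we prove that only one does.

For isotropic data the optimal inverse temperature converges to an explicit limit $\pi\sqrt{d+4/3+O(1/d)}$, and the loss decays as $n^{-1/2}$. For every other distribution, however close to isotropic, it diverges as $n^{1/(d+1)}$, and the loss decays as $n^{-2/(d+1)}$. A different law for the perceptrons removes the low-temperature bias only when data and perceptrons have the directions of two Gaussians with inverse covariances. Finally, three is the critical dimension for the ensemble to beat its best member, and there the gain at large inverse temperature is a Mahler volume product.

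## 1 Introduction

A perceptron with random weights carries almost no information about a task, yet a crowd of such perceptrons can solve it. Muscarnera et al. [1] turned this observation into a learning rule: draw $n$ perceptrons independently, give each the Gibbs weight of its own loss, and take the weighted majority. The only parameter is the inverse temperature $\beta$. For isotropic Gaussian data they derived the approximation $\beta^*=\pi\sqrt{d-2}$ for its best value, in which neither the teacher nor $n$ appears. Having found similar loss profiles on MNIST, they suggested that the phenomenon may be universal.

The existence of such a constant is surprising. A larger crowd contains better members, so one might expect to cool the system as $n$ grows. This leads to our question: *for which data does the optimal temperature settle at a fixed value as the ensemble grows?*

Let $S$ be the unit sphere of $\mathbb R^d$, with uniform probability measure $\sigma$. A teacher $v\in S$ labels $x$ by $\operatorname{sign}(v\cdot x)$. Only the line through $x$ matters, so the data are described by an even density $m$ with respect to $\sigma$. The perceptrons $w_1,\dots,w_n\in S$ are independent, with an even density $p$. We assume throughout that $m$ and $p$ are smooth and positive.

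The Gaussian initialization of [1] is $p\equiv1$. We call the data *isotropic* if $m\equiv1$, which is much stronger than having identity covariance. As in the analytical model of [1], we use the population loss
$$
L(v,w)=\mathbb P_x\big[\operatorname{sign}(v\cdot x)\ne\operatorname{sign}(w\cdot x)\big].
$$
The ensemble predicts
$$
\hat y(x)=\operatorname{sign}\Big(\sum_{i=1}^n e^{-\beta L(v,w_i)}\operatorname{sign}(w_i\cdot x)\Big),\qquad \beta\in(0,\infty].
$$
Ties count as errors, and $\beta=\infty$ selects the best member. The *infinite ensemble* replaces the sum by its expectation.

We write $\bar L_n(\beta,v)$ for the expected loss of $\hat y$, and $\bar L_n(\beta)$ for its average over a uniform teacher. A sequence $\beta_n^*$ is *optimal* if $\bar L_n(\beta_n^*)\sim\inf_\beta\bar L_n(\beta)$. Limits are taken as $n\to\infty$ with $d$ fixed.

Section 2 reviews earlier work. Section 3 solves the isotropic model, and Section 4 shows that it is exceptional. Section 5 compares the ensemble with its best member, and Section 6 gives a physical interpretation and lists what remains open. The proofs are in the appendices.

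## 2 Related work

Freund, Mansour and Schapire [2] analyzed the exponentially weighted vote over a finite class, and observed that it can beat the best hypothesis. Opper and Haussler [3] studied the vote of infinitely many Gibbs-distributed perceptrons. The fact that a rotationally symmetric vote of halfspaces agrees with its central halfspace is standard in PAC-Bayesian theory [4].

The closest quantitative results concern averaging in random search. Meunier et al. [5, 6] average the best of $n$ random points. For a smooth objective in $D$ variables, [6] bounds the distance to the optimum by $O(n^{-2/(D+2)})$ and leaves the optimality of this rate open. Dragomir, Portier and Priser [7] use Gibbs weights and improve on the best sample when $D>2$. With $D=d-1$, these are the exponent and the threshold that appear below, and the balance between bias and variance is the same. Our setting is a vote with a loss that is not differentiable at its minimum. Our contributions are lower bounds over all temperatures, exact constants, the critical case, and the classification of the distributions that escape this rate.

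The loss $L$ is a metric on $S$ whose geodesics are great circles, by Busemann's construction for Hilbert's fourth problem [8]. The quantity that drives our bias is, up to normalization, Shen's S-curvature [9]. The geometric step of Theorem 3 is close to known rigidity results for Finsler metrics [10, 11] and can probably be deduced from them. We give a short direct proof.

## 3 Training-free classification of isotropic data

When $m\equiv p\equiv1$, the loss is the angle to the teacher divided by $\pi$. Define
$$
Z(\beta)=\int_S e^{-\beta L(v,w)}\,d\sigma(w),\qquad U(\beta)=-\frac{Z'(\beta)}{Z(\beta)},\qquad \omega=\Big(\int_0^\pi\sin^{d-2}\theta\,d\theta\Big)^{-1}.
$$

**Theorem 1.** *Let $m\equiv p\equiv1$ and $d\ge3$.*

*(a) For every $\beta\in(0,\infty)$ the infinite ensemble reproduces the teacher exactly, and*
$$
\sqrt n\,\bar L_n(\beta)\to K_d(\beta)=\sqrt{2\pi^3}\,\omega^2\,\frac{\sqrt{Z(2\beta)}}{\beta Z(\beta)},\qquad Z(\beta)=e^{-\beta/2}\prod_{j\ge0}\Big(1+\frac{\beta^2}{\pi^2(d+2j)^2}\Big).
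$$

*(b) If $d\ge4$, the equation*
$$
\beta\,\big(U(\beta)-U(2\beta)\big)=1 \tag{1}
$$
*has exactly one positive solution $\beta_d$. Every optimal sequence converges to $\beta_d$, and its loss is asymptotic to $K_d(\beta_d)\,n^{-1/2}$. Moreover, $\beta_d^2=\pi^2\big(d+\tfrac43+O(1/d)\big)$.*

*(c) If $d=3$, then $K_3$ is strictly decreasing and every optimal sequence tends to infinity.*

All temperatures are equally good for the infinite ensemble. The optimum is therefore selected by sampling fluctuations alone, and $n$ factors out of the problem.

The formula of [1] is correct to leading order in $d$, although it differs in low dimension: $\beta_4\approx9.65$, against $\pi\sqrt2\approx4.44$. Its derivation applies the central limit theorem to votes that share a random test point, and so predicts a loss exponentially small in $n$. Conditioning on the test point gives the rate $n^{-1/2}$.

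## 4 Training-free classification beyond isotropy

For other data one could still hope for a fortunate temperature at which the infinite ensemble is exact. A maximum principle excludes this. On some great circle there is a teacher such that turning one way never costs more than turning the other way by the same angle, and sometimes costs less. This teacher's vote is unbalanced at every temperature.

**Theorem 2.** *Let $d\ge4$, $p\equiv1$ and $m\not\equiv1$. There is a teacher that the infinite ensemble fails to reproduce at every finite $\beta$. There are constants $\gamma^*,K^*>0$, given by (10), such that every optimal sequence satisfies*
$$
\beta_n^*\sim\gamma^*\,n^{1/(d+1)},\qquad \bar L_n(\beta_n^*)\sim K^*\,n^{-2/(d+1)}. \tag{2}
$$

Thus, for $d\ge4$ and the initialization of [1], **the optimal inverse temperature stays bounded if and only if the data are isotropic.**

It is natural to try to repair this by adapting the initialization to the data. Call $(m,p)$ a *Gaussian pair* if, for some positive definite $\Sigma$, they are the densities of the directions of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma^{-1})$, respectively. The substitution $x\mapsto\Sigma^{-1/2}x$, $w\mapsto\Sigma^{1/2}w$ turns such a pair into the isotropic model, so Theorem 1 applies to it. No other pair removes the bias.

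**Theorem 3.** *Let $d\ge4$, and suppose that $(m,p)$ is not a Gaussian pair. There is a finite set $\mathcal B\subset[0,\infty)$ with the following properties.*

*(a) For each finite $\beta\notin\mathcal B$, the infinite ensemble fails to reproduce some teacher.*

*(b) If $\beta$ is optimized outside any fixed bounded neighbourhood of $\mathcal B$, then (2) holds.*

*(c) If $p$ is the density of the direction of a centered Gaussian, then $\mathcal B$ is empty.*

The bias has a local source. Let $w_\theta=\cos\theta\,v+\sin\theta\,u$ be a great circle through the teacher, and let $\ell_\theta$ be the rate at which loss accumulates along it. At low temperature the decision boundary is displaced by $\beta^{-2}$ times a transform of
$$
\Xi(v,u)=\partial_\theta\log\big(p(w_\theta)\,\ell_\theta^{-d/2}\big)\big|_{\theta=0}. \tag{3}
$$
We prove that $\Xi$ vanishes identically only for Gaussian pairs.

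For example, take data $\mathcal N(0,\Sigma)$ and $p\equiv1$. Then $\Xi=d\,u^T\Sigma v/v^T\Sigma v$, so the leading bias disappears exactly for the teachers that are eigenvectors of $\Sigma$.

## 5 The ensemble against its best member

Near the teacher the loss is a norm on $v^\perp$, namely $\|t\|_v=\lim_{\epsilon\downarrow0}L(v,v+\epsilon t)/\epsilon$. Let $B_v$ be its unit ball and $B_v^\circ$ the polar body.

**Theorem 4.** *Let $p\equiv1$, and put $R_n=\inf_\beta\bar L_n(\beta)/\bar L_n(\infty)$.*

*(a) If $d=2$, no vote with nonnegative weights ever beats its best member. In particular $R_n=1$.*

*(b) If $d=3$ and $n^{1/4}\ll\beta_n\ll\sqrt{n/\log n}$, then for every teacher*
$$
\frac{\bar L_n(\beta_n,v)}{\bar L_n(\infty,v)}\to\frac{|B_v|\,|B_v^\circ|}{4\pi}\in\Big[\frac2\pi,\frac\pi4\Big].
$$
*Moreover, $0<\liminf R_n\le\limsup R_n\le\pi/4$.*

*(c) If $d\ge4$, then $R_n\asymp n^{-(d-3)/(2d-2)}$ for isotropic data, and $R_n\asymp n^{-(d-3)/(d^2-1)}$ otherwise.*

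In the critical dimension the two rates coincide, and the comparison is decided by the constants. The Blaschke–Santaló inequality decides it in favour of the ensemble, for every admissible data distribution.

## 6 Physical interpretation, future work and conclusion

Let $\mathcal C(\beta)=\beta^2\operatorname{Var}_\beta L$ be the heat capacity of one perceptron in the isotropic model. Equation (1) can be written as
$$
\int_1^2\mathcal C(r\beta)\,r^{-2}\,dr=1 .
$$
On cooling, $\mathcal C$ increases to $d-1$, the equipartition value for $d-1$ degrees of freedom in a conical well. A finite optimum therefore exists precisely when $(d-1)/2>1$. Away from isotropy, $\Xi$ acts as an entropic force on the decision boundary. Its effect vanishes only on cooling, and a larger crowd can afford to cool further.

Our results do not conflict with the experiments of [1]. The growth $n^{1/(d+1)}$ is imperceptible in dimension $784$, and we have not determined the ensemble size at which it sets in. Nor have we treated finite training sets.

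Two narrower questions remain open. We have not excluded the finite set $\mathcal B$ for non-Gaussian initializations. For $d=3$, we have not determined whether temperatures $\beta\asymp\sqrt n$ improve on the constant in Theorem 4(b).

## Appendix A. Geometry of the loss and fluctuations of the vote

Unless stated otherwise, $d\ge3$. Put $D=d-1$ and $k=d-2$. Let $S_v=S\cap v^\perp$, with uniform probability measure $\sigma_v$. For $u,z\in S_v$, the density of $u\cdot z$ at zero under $\sigma_v$ is $\omega'=1/\int_0^\pi\sin^{k-1}\theta\,d\theta$. The constants $c,C>0$ depend only on $d,m,p$.

We use the injectivity of the hemispherical and cosine transforms [12, §3.4].

**(F)** *Let $f$ be continuous on $S_v$. If $f$ is odd and $\int\operatorname{sign}(u\cdot z)f(u)\,d\sigma_v(u)=0$ for all $z\in S_v$, then $f\equiv0$. The same holds for even $f$ with the kernel $|u\cdot z|$.*

Write perceptrons as $w_\theta=\cos\theta\,v+\sin\theta\,u$, so that $d\sigma=\omega\sin^k\theta\,d\theta\,d\sigma_v(u)$. Write test points as $x\propto z+\eta v$ with $z\in S_v$, so that the label is $y=\operatorname{sign}\eta$. If $P_n(x)$ is the probability of a wrong vote at $x$, then
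$$
\bar L_n(\beta,v)=\omega\int_{S_v}\int_{\mathbb R}P_n(x)\,m(x)\,(1+\eta^2)^{-d/2}\,d\eta\,d\sigma_v(z). \tag{4}
$$

**Lemma 5.** *Put $\ell(v,u)=\omega\int|u\cdot z|\,m(z)\,d\sigma_v(z)$ and $\ell_\theta=\ell(w_\theta,\partial_\theta w_\theta)$. Then*
$$
L(v,w_\theta)=\int_0^\theta\ell_{\theta'}\,d\theta'\qquad(0\le\theta\le\pi).
$$
*The function $\ell$ is smooth, positive and even in $u$, and it determines $m$. It is constant along every great circle only if $m\equiv1$.*

*Proof.* For almost every $x$, the function $\theta\mapsto w_\theta\cdot x$ changes sign once per half-turn. Hence $L$ is additive along arcs of length at most $\pi$.

For small $\theta$, the perceptrons $v$ and $w_\theta$ disagree exactly when $\eta$ lies between $0$ and $-(u\cdot z)\tan\theta$. This has probability $\theta\,\ell(v,u)+o(\theta)$, which proves the formula.

For smoothness, rotate $(v,u)$ to a fixed frame and differentiate $m$ under the integral. By (F), $\ell$ determines $m$. Finally, $\ell_\theta$ is $\pi$-periodic with $\int_0^\pi\ell_\theta\,d\theta=1$. If it is constant on every circle, it equals $1/\pi$, which is its value for $m\equiv1$. ∎

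In particular $L(v,w_\theta)\asymp\theta$. The law of $L(v,w_1)$ has a density that is at most $Cs^{D-1}$ on $[0,1]$ and at least $cs^{D-1}$ on $[0,\frac12]$.

For fixed $x$, the votes $Y_i=e^{-\beta L(v,w_i)}\operatorname{sign}(w_i\cdot x)$ are independent, identically distributed and bounded by $1$. Let $M$ be their mean and $V$ their variance. Both $\mathbb E|Y_1|$ and $\mathbb EY_1^2$ are of order $(1+\beta)^{-D}$. The same is true of $V$: for large $\beta$ the term $M^2$ is negligible, and for bounded $\beta$ the two signs of $Y_1$ are equally likely.

Put $n_\beta=n(1+\beta)^{-D}$. The Berry–Esseen and Bernstein inequalities give, uniformly in $v$, $x$ and $\beta$,
$$
\big|P_n-\Phi\big(-yM\sqrt{n/V}\big)\big|\le C\,n_\beta^{-1/2},\qquad P_n\le e^{-cnM^2/V}\ \text{ if }yM>0. \tag{5}
$$

Every sequence $\beta_n$ has a subsequence of one of three types:

- *warm*, if $\beta_n$ has a finite limit;
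- *cold*, if $\beta_n\to\infty$ and $n_\beta\to\infty$;
- *frozen*, if $n_\beta$ is bounded (this includes $\beta_n=\infty$).

**Lemma 6.** *Along a frozen sequence, $\liminf n^{1/D}\bar L_n(\beta_n)>0$.*

*Proof.* Let $r=n^{-1/D}$. For some $\kappa>0$ we eventually have $\beta_n\ge\kappa/r$. Fix $R>2$, and consider the event that exactly one perceptron has loss at most $Rr$, and that its loss lies in $[r,2r]$. The probability of this event is bounded below, uniformly in $v$ and in large $n$.

Given the event, the expected total weight of the other perceptrons, divided by the weight of this one, is at most
$$
Cn\int_{Rr}^\infty e^{-\kappa(s/r-2)}s^{D-1}\,ds=C\int_R^\infty e^{-\kappa(t-2)}t^{D-1}\,dt .
$$
Choose $R$ so that this is at most $\frac12$. By Markov's inequality, with conditional probability at least $\frac12$ that perceptron outweighs all the others together. The ensemble then has loss at least $r$. ∎

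## Appendix B. Analytical solution of the isotropic model

We prove Theorem 1. Put $a=\beta/\pi$.

**The mean vote.** Let $H(s)=\int\operatorname{sign}(u\cdot z+s)\,d\sigma_v(u)$. This function is odd and nondecreasing, with $H'(0)=2\omega'$ and $0<H(s)\le Cs$ for $s>0$. Pairing $\theta$ with $\pi-\theta$ gives
$$
M(\eta)=\omega\int_0^{\pi/2}\big(e^{-a\theta}-e^{-a(\pi-\theta)}\big)\,H(\eta\cot\theta)\,\sin^k\theta\,d\theta .
$$
Thus $M$ is nondecreasing and has the sign of $\eta$, so the infinite ensemble is exact. The formula also gives
$$
|M(\eta)|\le C|\eta|\min(\beta,\beta^{-k}). \tag{6}
$$
By dominated convergence, Wallis' identity $\omega\omega'=k/2\pi$ and an integration by parts,
$$
M'(0)=2\omega\omega'\int_0^\pi e^{-a\theta}\cos\theta\,\sin^{k-1}\theta\,d\theta=\frac{\beta Z(\beta)}{\pi^2\omega}.
$$

**Finite temperature.** Let $\beta_n\to\beta\in(0,\infty)$ and set $\eta=r/\sqrt n$. By (5),
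$$
P_n\to\Phi\big(-|r|M'(0)/\sqrt{Z(2\beta)}\big).
$$
Since $|M|\ge c_\beta\min(|\eta|,1)$, (5) also gives $P_n\le e^{-c_\beta r^2}+e^{-c_\beta n}$. Dominated convergence in (4) then yields
$$
\sqrt n\,\bar L_n(\beta_n)\to\omega\sqrt{2/\pi}\;\frac{\sqrt{Z(2\beta)}}{M'(0)}=K_d(\beta).
$$

Two integrations by parts show that $Z_d=(1+a^2/d^2)\,Z_{d+2}$, where the subscript is the dimension. The angle concentrates at $\pi/2$, so $Z_{d+2j}\to e^{-\beta/2}$ as $j\to\infty$. This proves the product formula and completes (a).

**The other regimes.** If $\beta_n\to0$, put $\epsilon_n=n^{-1/2}/\beta_n$. If $\beta_n$ is cold, put $\epsilon_n=n^{-1/2}\beta_n^{(d-3)/2}$. In both cases (6) gives $|M|\sqrt{n/V}\le C$ for $|\eta|\le\epsilon_n$. By (4) and (5),
$$
\bar L_n(\beta_n)\ge c\min(1,\epsilon_n). \tag{7}
$$
Hence $\sqrt n\,\bar L_n\to\infty$ if $\beta_n\to0$. For $d\ge4$ the same holds along cold sequences by (7), and along frozen sequences by Lemma 6.

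It follows that every finite limit point of an optimal sequence minimizes $K_d$, and that optimal sequences are bounded when $d\ge4$.

**The shape of $K_d$.** Since $U'=-\operatorname{Var}_\beta L$,
$$
\beta\,\partial_\beta\log K_d=\beta\big(U(\beta)-U(2\beta)\big)-1=\int_1^2\mathcal C(r\beta)\,r^{-2}\,dr-1 .
$$
We claim that $\mathcal C$ increases strictly from $0$ to $d-1$. The right side then increases strictly from $-1$ to $(d-3)/2$, which proves (c) and the first assertions of (b).

The heat capacity is the variance of the density $f_a(s)\propto e^{-s}\sin^k(s/a)$ on $(0,\pi a)$. As $a\to0$ this variance tends to $0$. As $a\to\infty$ it tends, by dominated convergence, to the variance $k+1$ of a Gamma law.

Let $F_a$ be the distribution function and put $\mathcal I_a=f_a\circ F_a^{-1}$. This function vanishes at $0$ and $1$. From $\mathcal I_a'=(\log f_a)'\circ F_a^{-1}$ and $\mathcal I_a\mathcal I_a''=(\log f_a)''\circ F_a^{-1}$ we obtain
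$$
-\mathcal I_a\mathcal I_a''=\frac{k}{a^2}+\frac{(1+\mathcal I_a')^2}{k}.
$$

Let $a'>a$, and suppose that $\mathcal I_{a'}\ge\mathcal I_a$ somewhere in $(0,1)$. Then $\mathcal I_{a'}-\mathcal I_a$ has a nonnegative interior maximum. At that point the first derivatives agree and $-\mathcal I_{a'}''\ge-\mathcal I_a''>0$. Therefore $-\mathcal I_{a'}\mathcal I_{a'}''\ge-\mathcal I_a\mathcal I_a''$, which contradicts the differential equation.

So $\mathcal I_{a'}<\mathcal I_a$ on $(0,1)$. The quantile function has derivative $1/\mathcal I_a$, so all distances between quantiles increase strictly with $a$. The variance therefore does too, and the claim follows.

**Large dimension.** With $s=a^2$, the product formula turns (1) into
$$
\sum_{j\ge0}\Big(\frac{4s}{(d+2j)^2+4s}-\frac{2s}{(d+2j)^2+s}\Big)=1 .
$$
For $s\le2d$, the left side equals
$$
2s\sum_j(d+2j)^{-2}-14s^2\sum_j(d+2j)^{-4}+O(d^{-2})=\frac{s}{d-1}-\frac{7s^2}{3d^3}+O(d^{-2}).
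$$
The unique root is therefore $s=d+\frac43+O(1/d)$. ∎

## Appendix C. The loss at low temperature

Here $m$ and $p$ are arbitrary. For $t\in v^\perp$ we have $\|t\|=\|t\|_v=|t|\,\ell(v,t/|t|)$. Write $|S|$ and $|S_v|$ for surface areas, and define
$$
q=\frac{p(v)}{|S|},\qquad I=\int_{v^\perp}e^{-\|t\|}\,dt,\qquad A(z)=2\int_{v^\perp\cap z^\perp}e^{-\|t\|}\,dt,
$$
$$
J(z)=D!\,|S_v|\int\operatorname{sign}(u\cdot z)\,\ell(v,u)^{-d}\,\Xi(v,u)\,d\sigma_v(u).
$$
The bias and noise amplitudes are $b=J/A$ and $\rho=\sqrt{I/(2^Dq)}\,/A>0$. With $\zeta$ a standard normal variable, let
$$
\Psi_v(\delta,\tau)=\omega\int\mathbb E\big|\delta\,b(z)+\tau\rho(z)\,\zeta\big|\,m(z)\,d\sigma_v(z),\qquad\Psi=\int\Psi_v\,d\sigma(v).
$$
The function $\Xi$ is odd in $u$ and $\ell$ is even. By (F), $b$ vanishes for all $(v,z)$ if and only if $\Xi\equiv0$.

**Proposition 7.** *Along a cold sequence, put $\delta=\beta^{-2}$ and $\tau=\beta^{(d-3)/2}n^{-1/2}$. Then*
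$$
\bar L_n(\beta,v)\ge\Psi_v(\delta,\tau)+o(\delta+\tau),
$$
*with equality if $n_\beta/\log n\to\infty$. The same statements hold for $\bar L_n(\beta)$ and $\Psi$.*

*Proof.* Write $w\propto v+t/\beta$ with $t\in v^\perp$, and put $u=t/|t|$. Since $L\asymp\theta$, the perceptrons outside the region $|t|\le\beta^{1/4}$ contribute $O(e^{-c\beta^{1/4}})$ to the moments of $Y_1$.

Inside this region the density of $t$ is $p(w)\,|S|^{-1}\beta^{-D}(1+|t|^2/\beta^2)^{-d/2}$. With dots denoting $\partial_\theta$ at $\theta=0$, Lemma 5 gives
$$
\beta L=\|t\|+\frac{|t|^2\dot\ell}{2\beta}+O\Big(\frac{|t|^3}{\beta^2}\Big).
$$
Also $\operatorname{sign}(w\cdot x)=\operatorname{sign}(t\cdot z+\beta\eta)$. Expanding the density and the Gibbs weight, we obtain, uniformly in $v$, $z$ and $\eta$,
$$
\frac{\beta^DM}{q}=g(\beta\eta)+\frac{j(\beta\eta)}{\beta}+O(\beta^{-2}),\qquad\frac{\beta^DV}{q}\to2^{-D}I, \tag{8}
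$$
where
$$
g(s)=\int e^{-\|t\|}\operatorname{sign}(t\cdot z+s)\,dt,\qquad j(s)=\int e^{-\|t\|}\Big(|t|\frac{\dot p}{p}-\frac{|t|^2\dot\ell}{2}\Big)\operatorname{sign}(t\cdot z+s)\,dt .
$$
The function $g$ is odd and increasing, with $g'(0)=A$. By compactness, $|g(s)|\ge c\min(|s|,1)$. The function $j$ is bounded and continuous. Moreover $j(0)=J$, because
$$
\int_0^\infty r^{D-1}e^{-r\ell}\Big(r\frac{\dot p}{p}-\frac{r^2\dot\ell}{2}\Big)\,dr=D!\,\ell^{-d}\Big(\frac{\dot p}{p}-\frac d2\,\frac{\dot\ell}{\ell}\Big).
$$

Let $\epsilon=\delta+\tau$, and note that $\beta\epsilon=\beta^{-1}+(n\beta^{-D})^{-1/2}\to0$. Pass to a subsequence on which $\delta/\epsilon\to\lambda\in[0,1]$. For $\eta=\epsilon r$ with $r$ fixed, (8) gives
$$
M\sqrt{n/V}=\frac\epsilon\tau\cdot\frac{r+\lambda b+o(1)}{\rho}.
$$
Put $X=\lambda b+(1-\lambda)\rho\zeta$. By (5), $P_n\to\mathbb P[r(r+X)<0]$ for almost every $r$. The integral of this limit over $r$ is $\mathbb E|X|$. Fatou's lemma in (4) now proves the lower bound.

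For $|r|\ge C$, (8) gives $y\beta^DM\ge c\min(\beta|\eta|,1)$. Then (5) gives $P_n\le e^{-cr^2}+e^{-cn_\beta}$. If $n_\beta/\log n\to\infty$, the second term contributes $o(n^{-1/2})=o(\epsilon)$ to (4), and dominated convergence gives equality.

All bounds are uniform in $v$, so the same argument applies to the average over teachers. ∎

If $\Xi\not\equiv0$, the inequality $\mathbb E|\alpha+\alpha'\zeta|\ge\max(|\alpha|,\sqrt{2/\pi}\,|\alpha'|)$ shows that
$$
\Psi(\delta,\tau)\asymp\delta+\tau. \tag{9}
$$

## Appendix D. Rigidity

Since $p$ is even,
$$
\frac M\beta=\widetilde M_{\beta,v}(x):=\int\frac{e^{-\beta L(v,w)}-1}{\beta}\,\operatorname{sign}(w\cdot x)\,p(w)\,d\sigma(w).
$$
This function is entire in $\beta$ and jointly continuous in all its arguments. Define
$$
\mathcal B=\{\beta\ge0:\ \widetilde M_{\beta,v}(z)=0\text{ whenever }z\perp v\}.
$$
If $\widetilde M_{\beta,v}(z)\neq0$ for some $z\perp v$, then by continuity the mean vote has the wrong sign on an open set near $z$.

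**Lemma 8 (maximum principle).** *Let $p\equiv1$ and $m\not\equiv1$. There is a teacher $v$ such that, for every $\beta\ge0$, the function $\widetilde M_{\beta,v}$ does not vanish identically on $S_v$. In particular $\mathcal B=\emptyset$.*

*Proof.* By Lemma 5 there is a great circle on which
$$
h(\theta)=\int_0^\theta\big(\ell_{\theta'}-1/\pi\big)\,d\theta'
$$
is not constant. This function is $\pi$-periodic. Move the origin of the circle to a maximum of $h$, and call this point $v$ and the tangent vector there $u_0$. Now $h\le0$ and $h\not\equiv0$. For $0\le\theta\le\pi$,
$$
L(v,w_\theta)=\frac\theta\pi+h(\theta)\ \le\ \frac\theta\pi-h(-\theta)=L(v,w_{-\theta}),
$$
and the inequality is strict on some interval.

For $u\in S_v$, define
$$
\Lambda(u)=\int_0^\pi\frac{e^{-\beta L(v,\,\cos\theta\,v+\sin\theta\,u)}-1}{\beta}\,\sin^k\theta\,d\theta .
$$
The fraction is strictly decreasing in $L$ for every $\beta\ge0$, its value at $\beta=0$ being $-L$. Hence $\Lambda(u_0)>\Lambda(-u_0)$, so $\Lambda$ has a nonzero odd part. For $z\in S_v$,
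$$
\widetilde M_{\beta,v}(z)=\omega\int\operatorname{sign}(u\cdot z)\,\Lambda(u)\,d\sigma_v(u),
$$
and (F) completes the proof. ∎

**Lemma 9.** *If $\Xi\equiv0$, then $(m,p)$ is a Gaussian pair.*

*Proof.* Let $Q(v)=|v|^2\,p(v/|v|)^{-2/d}$, with $Q(0)=0$. The hypothesis says that $Q(w_\theta)\,\ell_\theta$ is constant on each great circle.

Fix an oriented three-dimensional subspace $E$. For a unit vector $e\in E$, let $f(e)$ be the value of this constant on the circle in $E\cap e^\perp$. Extend $f$ to be homogeneous of degree one. It is smooth away from the origin, and for unit $v\in E$ and $t\in E\cap v^\perp$ we have
$$
Q(v)\,\|t\|_v=f(v\times t).
$$

Fix $e$. Let $v$ be a unit vector in the plane $\Pi=E\cap e^\perp$, and put $u=e\times v$. Taking $t=u+re$ gives
$$
Q(v)\;\omega\int\big|(u+re)\cdot z\big|\,m(z)\,d\sigma_v(z)=f(e-ru).
$$
Differentiate twice at $r=0$. The first derivative of the integral is an integral over a moving hemisphere, so the second is an integral over its boundary $S\cap\Pi^\perp$. We get
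$$
Q(v)\cdot2\omega\omega'\operatorname*{avg}_{z\in S\cap\Pi^\perp}\big[(e\cdot z)^2m(z)\big]=\nabla^2f(e)\,[e\times v,\ e\times v].
$$
The average is positive and does not depend on $v\in\Pi$. The right side is a quadratic form in $v$. Hence $Q$ is a quadratic form on $\Pi$.

Every plane arises in this way, so $Q$ is continuous and satisfies the parallelogram law. By the Jordan–von Neumann argument [14], $Q(v)=v^T\Sigma v$ with $\Sigma$ positive definite. Thus $p=(v^T\Sigma v)^{-d/2}$, which is the density of the direction of $\mathcal N(0,\Sigma^{-1})$.

For data $\mathcal N(0,\Sigma)$, the quantity $\pi L$ is the angle in the inner product $\Sigma$. Its rate along a great circle is proportional to $1/Q(w_\theta)$, as is that of our data. Both rates $\ell_\theta$ integrate to $1$ over a half-turn, so they agree. By Lemma 5, the two data distributions have the same density $m$. ∎

**Proof of Theorems 2 and 3.** Suppose that $(m,p)$ is not a Gaussian pair, as is the case when $p\equiv1$ and $m\not\equiv1$. By Lemma 9, $\Xi\not\equiv0$, so $J(z)\ne0$ for some $z\perp v$.

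At this point (8) gives $M\sim qJ\beta^{-d}$ as $\beta\to\infty$. The entire function $\beta\mapsto\widetilde M_{\beta,v}(z)$ therefore has finitely many zeros in $[0,\infty)$, and $\mathcal B$ is finite. This proves Theorem 3(a).

Lemma 8 gives the first claim of Theorem 2. It also gives Theorem 3(c), because a linear change of variables reduces a Gaussian $p$ to $p\equiv1$ and leaves $\mathcal B$ unchanged.

It remains to prove (2). Define
$$
\psi(\gamma)=\Psi\big(\gamma^{-2},\gamma^{(d-3)/2}\big),\qquad\gamma^*=\operatorname*{argmin}_{\gamma>0}\psi(\gamma),\qquad K^*=\psi(\gamma^*). \tag{10}
$$
The function $\mathbb E|\alpha+\alpha'\zeta|$ is convex, nondecreasing in $|\alpha|$, and strictly increasing in $\alpha'>0$. For $d\ge4$ it follows that $\psi$ is strictly convex in $\log\gamma$. By (9) it diverges at both ends, so $\gamma^*$ exists and is unique.

By Proposition 7, the choice $\beta=\gamma^*n^{1/(d+1)}$ has loss asymptotic to $K^*n^{-2/(d+1)}$. We compare it with each type of sequence.

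- *Warm.* Let $\beta_n\to\beta_0\notin\mathcal B$. By continuity there is a nonempty open set of pairs $(v,x)$ on which $yM<0$ for all large $n$. There $P_n\ge\frac12-o(1)$ by (5), so the loss is bounded away from zero.
- *Frozen.* By Lemma 6 the loss is at least of order $n^{-1/(d-1)}$. For $d\ge4$ this is much larger than $n^{-2/(d+1)}$.
- *Cold.* Put $\gamma_n=\beta_nn^{-1/(d+1)}$. By Proposition 7 and (9), the loss is at least $(1-o(1))\,\psi(\gamma_n)\,n^{-2/(d+1)}$.

An optimal sequence is therefore cold and satisfies $\gamma_n\to\gamma^*$, which is (2). ∎

## Appendix E. The critical dimension

We prove Theorem 4.

**Dimension two.** Going counterclockwise around the circle of inputs, each perceptron switches from $-1$ to $+1$ at exactly one point. Its loss is twice the data mass of the shorter arc between this point and the teacher's switching point $z$.

Let $r$ be the smallest loss in the ensemble. Consider the two open arcs of mass $r/2$ just before and just after $z$. No perceptron switches upward along them, so the weighted sum is nonincreasing there, while the label goes from $-1$ to $+1$.

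If the sum is negative somewhere on the first arc, it is negative on all of the second. Otherwise it is nonnegative on all of the first. In either case one whole arc is misclassified, together with its antipode, and the loss is at least $r$. This proves (a).

**The best member.** For $d\ge3$ we have $\mathbb P[L\le r]\sim q|B_v|r^D$ as $r\to0$, and $\mathbb P[L\le r]\ge cr^D$ on $[0,1]$. By dominated convergence,
$$
\bar L_n(\infty,v)=\int_0^1\mathbb P[L>r]^n\,dr\sim\Gamma(1+1/D)\,\big(nq|B_v|\big)^{-1/D}. \tag{11}
$$
The domination is uniform in $v$, so $\bar L_n(\infty)\asymp n^{-1/D}$. Together with Theorems 1 and 2, this proves (c).

**Dimension three.** In the stated range of $\beta_n$ we have $\tau=n^{-1/2}$, $\delta=o(\tau)$ and $n_\beta/\log n\to\infty$. Proposition 7 gives $\sqrt n\,\bar L_n(\beta_n,v)\to\Psi_v(0,1)$.

Let $z^\perp$ be the rotation of $z$ by a right angle in the plane $v^\perp$. Then $I=2|B_v|$ and $A(z)=4/\|z^\perp\|$. With $d\nu=\omega\,m\,d\sigma_v$, this gives
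$$
\Psi_v(0,1)=\frac14\sqrt{\frac{|B_v|}{\pi q}}\int\|z^\perp\|\,d\nu(z).
$$

By Lemma 5, $\|t\|=\int|t\cdot z|\,d\nu(z)$. Thus $B_v^\circ$ is the zonoid generated by $\nu$, and the area formula for zonoids [13] gives
$$
|B_v^\circ|=2\iint|\det(z,z')|\,d\nu(z)\,d\nu(z')=2\int\|z^\perp\|\,d\nu(z).
$$
Dividing by (11), in which $\Gamma(3/2)=\sqrt\pi/2$, we obtain the ratio $|B_v||B_v^\circ|/4\pi$.

Every origin-symmetric planar convex body satisfies $8\le|B||B^\circ|\le\pi^2$, by the inequalities of Mahler and Blaschke–Santaló [13]. This gives the stated interval. Averaging over teachers gives $\limsup R_n\le\pi/4$.

Finally, every sequence $\beta_n$ satisfies $\liminf\sqrt n\,\bar L_n(\beta_n)>0$. For frozen sequences this is Lemma 6. For warm and cold sequences with isotropic data it follows from Appendix B and (7). For non-isotropic data, warm sequences have loss bounded away from zero by Lemma 8 and (5), and cold sequences are covered by Proposition 7 and (9). Hence $\liminf R_n>0$. ∎
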